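# Conservative Extension of Arbitrary Models for HOL with Ad-hoc Overloading and Constant Specification

Claude

*Autonomous unpublished manuscript*

**Abstract.** With ad-hoc overloading, a new definition in higher-order logic (HOL) can change the meaning of older symbols. Gengelbach, Åman Pohjola and Weber prove that symbols independent of the definition can keep their meaning, provided that the given model interprets every specified constant by its witness. They conjecture the corresponding statement about provability. We show that for their notion of independence the proviso cannot be dropped and the conjecture is false. We then prove an extension theorem that contains theirs and applies to every model, for theories whose only non-definitional axioms are those of HOL. It gives a fragment of the signature that all models can keep. In the presence of extensionality and choice, definitions are proof-theoretically conservative on this fragment. Above initial HOL, it is the largest fragment closed under the logical constants for which either property follows from knowing which symbols occur in which definitions.

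## 1 Introduction

In Isabelle/HOL a constant can be declared, used in other definitions, and only later defined at some of its type instances. A definition can therefore affect symbols that were introduced long before it. A conservativity theorem for this logic has to say which symbols are unaffected.

An extension is *model-theoretically conservative* on a set of symbols if each model of the old theory agrees on these symbols with some model of the new theory. It is *proof-theoretically conservative* on the set if it proves no new formula over these symbols.

When constants are defined by equations, Gengelbach and Weber establish both properties for the *independent fragment*, the symbols whose definitions do not lead to a newly defined symbol [5, 6]. Gengelbach, Åman Pohjola and Weber [4] treat Arthan's more general *constant specification* [2]. This mechanism introduces constants by any property that is provable of some witness terms. Only the property becomes an axiom, so a model may interpret the constants differently from their witnesses.

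The main theorem of [4] excludes such models. It states that a standard model in which every specified constant equals its witness can be extended along one definition or declaration without changing the independent fragment. We call this hypothesis the *witness condition*. It blocks the usual passage from models to proofs, and proof-theoretic conservativity is left as a conjecture in [4]. To our knowledge, neither the restriction nor the conjecture has been addressed since.

We remove the witness condition by separating two tasks that earlier work gives to a single dependency relation. The symbols in the *witnesses* determine the order in which a model is rebuilt, and this order must be well-founded. The symbols in the *axioms* determine which part must be rebuilt, and this second relation may have cycles and infinite paths.

Section 2 fixes the logic and its semantics. Section 3 gives two counterexamples and defines the *stable fragment*. Section 4 proves model-theoretic and proof-theoretic conservativity for it, and Section 5 proves its optimality. Section 6 treats models in which type variables range over the whole universe. Section 7 discusses related work. Unlike those of [4], our proofs are not mechanised.

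**Contributions.** Throughout, the only non-definitional axioms are extensionality, choice and infinity.

- We refute the conjecture of [4], once by an overloaded definition and once by a type definition without any overloading (Proposition 4).
- We extend every model, standard or general, along any finite sequence of updates, keeping its stable fragment (Theorem 7). The updates may include the three axioms, given an infinite domain for the axiom of infinity. Under the witness condition the stable fragment contains the independent fragment, and it can be strictly larger.
- For theories with extensionality and choice, we prove that definitions are proof-theoretically conservative on the stable fragment that ignores witnesses (Theorem 9).
- Above initial HOL, we show that this fragment is optimal for each pattern of symbol occurrences, among fragments closed under the logical constants (Theorem 10).
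- We enlarge the fragment when type variables range over the whole universe, and correspondingly for provability with the local type definition rule (Theorem 11).

## 2 Background

We use the syntax, inference rules and theory extensions of [1, 4].

### 2.1 Types, terms and symbols

Types are built from type variables and type constructors. Terms are simply typed $\lambda$-terms, and $c_\sigma$ is the constant $c$ at type $\sigma$. The constructors $\mathsf{Bool}$ and $\to$ and the equality constant are *built-in*. A type or term is *ground* if it has no type variables. The letters $\theta,\eta$ denote substitutions of ground types for all type variables.

A *symbol* is a ground type whose head is not built-in, or a ground instance of a constant other than equality.

For a type $\sigma$, let $\operatorname{occ}(\sigma)$ be the set of its subexpressions, including $\sigma$, that are type variables or have a non-built-in head. For a term $t$, let $\operatorname{occ}(t)$ consist of its non-built-in constant instances and the members of $\operatorname{occ}(\sigma)$, for the type $\sigma$ of each constant and each free or bound variable in $t$. Then

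$$\operatorname{occ}(\theta t)=\bigcup_{y\in\operatorname{occ}(t)}\operatorname{occ}(\theta y).$$

A *fragment* is a set $K$ of symbols such that $\operatorname{occ}(x)\subseteq K$ for all $x\in K$. This adds closure under type arguments to the definition in [4]. The independent fragments of [4] have this closure property.

### 2.2 Theory extensions

A *context* is a finite sequence of updates, starting with the built-ins. We associate with each update a list of *subjects*, the symbols that it is meant to constrain.

- A *declaration* adds a fresh type constructor or constant. It has no axioms and no subjects.
- A *constant specification* has subjects $c_1,\dots,c_n$ with closed witnesses $t_1,\dots,t_n$ of the same types. Every type variable of $t_i$ occurs in the type of $c_i$. The axiom is $p[c_1/x_1,\dots,c_n/x_n]$, where $p$ has no free variables besides the $x_i$ and is derivable in the preceding context from the hypotheses $x_i=t_i$. Either the $c_i$ have fresh names, or the specification is *overloading* and they are instances of declared constants other than equality and Hilbert choice $@$.
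- A *type definition* takes a closed predicate $t:\sigma\to\mathsf{Bool}$ that provably holds of some term in the preceding context. Its subjects are a type $u=k(\alpha_1,\dots,\alpha_m)$ and constants $\mathsf{abs}:\sigma\to u$ and $\mathsf{rep}:u\to\sigma$, all with fresh names. Here the $\alpha_i$ are the type variables of $t$. The axioms are $\mathsf{abs}(\mathsf{rep}\,y)=y$ and $t\,x=(\mathsf{rep}(\mathsf{abs}\,x)=x)$.
- An *axiom update* adds extensionality (no subject), choice (subject $@$) or infinity (subject the type $\mathsf{ind}$).

*Initial HOL* is the context `hol_ctxt` of [4]. It contains these three axioms. We call the constants that it defines *connectives*. They are the Boolean operations, the quantifiers, and injectivity and surjectivity. Each is defined without overloading, by an equation over built-ins and earlier connectives. The connectives and $@$ are the *logical constants*.

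An axiom update is allowed only when the symbols of the axiom have been declared and defined as in initial HOL. A context is *classical* if it contains the theory of Booleans, extensionality and choice. Such a context derives the usual rules of classical logic. We write $D\vdash\varphi$ for derivability in the context $D$.

For an update $A$, let $\operatorname{occ}(A)$ be the union of $\operatorname{occ}$ over its axioms and subjects. Witnesses do not contribute. We put $\operatorname{occ}(\theta A)=\bigcup_{y\in\operatorname{occ}(A)}\operatorname{occ}(\theta y)$. A pair $(A,\theta)$ is an *instance* of $A$, and it *governs* $\theta s$ for every subject $s$ of $A$.

### 2.3 Dependencies

In the dependency relation of [1, 4], a specified constant depends on the constants and outermost non-built-in types of its witness. A defined type depends in the same way on its predicate. Moreover, a constant depends on the outermost non-built-in types in its type, and every type, including a function type, depends on its arguments.

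Valid contexts are orthogonal, and the substitutive closure of their dependency relation terminates [1]. By orthogonality, a ground instance $x=\theta c_i$ of a specified constant has a unique ground witness $w(x)=\theta t_i$.

For symbols, we write $x>y$ if a non-empty chain of instantiated dependencies leads from $x$ to $y$. There is no infinite descending chain for $>$, and

- **(D1)** $x>y$ for all $y\in\operatorname{occ}(x)\setminus\{x\}$;
- **(D2)** $\theta s>y$ for all $y\in\operatorname{occ}(\theta t)$, if $s$ is a constant with witness $t$ or a type with predicate $t$.

Indeed, each type in $\operatorname{occ}(\theta t)$ is a subexpression of $\theta v$ for an outermost non-built-in type $v$ of $t$, and subexpressions are reached through arguments. The same reasoning gives (D1).

### 2.4 Semantics

We use the lazy ground semantics of [1], generalised in the manner of Henkin [7] so that function spaces need not be full.

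A *universe* is a set of *sorts*. Each sort $X$ has a non-empty carrier $|X|$. There is a sort $\mathbf 2$ whose carrier consists of the two truth values. For all sorts $X,Y$ there is a sort $X\Rightarrow Y$ with an application map $|X\Rightarrow Y|\times|X|\to|Y|$. We require the following.

- **(U1)** Elements of $|X\Rightarrow Y|$ are determined by the functions that they induce. Equality and the combinators $\mathbf K$ and $\mathbf S$ are represented at all sorts.
- **(U2)** Each $|(X\Rightarrow\mathbf 2)\Rightarrow X|$ contains a choice function.
- **(U3)** Each non-empty predicate $P\in|X\Rightarrow\mathbf 2|$ has a *splitting* $(Y,a,r)$. This means that $a\in|X\Rightarrow Y|$ and $r\in|Y\Rightarrow X|$, that $a\circ r$ is the identity, and that the range of $r$ is $P$.

A sort $X$ is *infinite* if some element of $|X\Rightarrow X|$ is injective and not surjective. The non-empty sets of the set theory in [4], with full function spaces, form a *standard* universe.

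An *interpretation* $M$ assigns a sort to each type symbol. This extends to all ground types through $\mathbf 2$ and $\Rightarrow$. It also assigns to each constant symbol $c_\sigma$ an element of $|M(\sigma)|$. A term is evaluated *at* a substitution $\theta$, under a valuation that gives each variable of type $\sigma$ a value in $|M(\theta\sigma)|$. The constant $c_\sigma$ then denotes $M(c_{\theta\sigma})$, and abstractions have unique values by (U1).

A formula *holds at* $\theta$ if it is true under all valuations. An instance $(A,\theta)$ *holds* if the axioms of $A$ hold at $\theta$. A *model* of a context is an interpretation in which all instances of its updates hold. In a standard universe, these are the models of [4].

**Lemma 1 (Soundness).** *A sequent derivable in $D$ is valid at every $\theta$ in every model of $D$, also if the model interprets a larger signature.*

This is proved for standard universes in [1, Section 4]. The same induction on derivations applies here, since the inference rules need only (U1) and the two truth values.

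**Lemma 2 (Transfer).** *Let $M,N$ be interpretations in one universe, with $M(\theta y)=N(\eta y)$ for all $y\in\operatorname{occ}(t)$. Then, for equal values of its free variables, $t$ has the same value in $M$ at $\theta$ as in $N$ at $\eta$.*

*Proof.* The type of each subterm is built from members of $\operatorname{occ}(t)$ by built-in constructors, so it receives the same sort on both sides. The claim follows by induction on $t$. ∎

**Lemma 3 (Pull-back).** *Let $\Sigma_1,\Sigma_2$ contain the signature $\Sigma$ of $D$, and let $M$ be a model of $D$ over $\Sigma_1$. Let $\pi$ map ground $\Sigma_2$-types to ground $\Sigma_1$-types and commute with the type constructors of $\Sigma$. Then $D$ has a model $N$ over $\Sigma_2$ that agrees with $M$ on the symbols of $\Sigma$ and satisfies $N(\sigma)=M(\pi\sigma)$ for all ground $\sigma$.*

*Proof.* Define $N$ on types as stated. Put $N(c_\sigma)=M(c_{\pi\sigma})$ if $c$ belongs to $\Sigma$, and interpret other constants arbitrarily. For each $\Sigma$-type $\tau$ we have $\pi(\theta\tau)=(\pi\circ\theta)\tau$. So $c_{\pi\sigma}$ is an instance of $c$. By Lemma 2, an axiom holds in $N$ at $\theta$ because it holds in $M$ at $\pi\circ\theta$. Finally, $\pi$ fixes the ground $\Sigma$-types. ∎

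In particular, a model $M$ expands to a model $M^+$ of the same axioms over any larger signature. For this, let $\pi$ send every type with a new head to $\mathsf{Bool}$.

## 3 Stable fragment

From now on, $D'$ is a context that extends $D$ by finitely many updates. Their signatures are $\Sigma'$ and $\Sigma$. Symbols, substitutions and $>$ refer to $D'$. The symbols of $\Sigma$ and the updates of $D$ are *old*, and the other updates are *new*. Let $U$ be the set of symbols governed by instances of new updates. The *independent fragment* is

$$F=\{x\text{ old}\mid\text{there is no }y\in U\text{ with }x\ge y\}.$$

An old symbol outside $U$ has only old direct dependencies. Hence $F$ is closed downwards under $>$, and for a single definition or declaration it is the fragment of [4].

### 3.1 Two counterexamples

The conjecture in [4, Section 6] is that $D'\vdash\varphi$ implies $D\vdash\varphi$ whenever the symbols of $\varphi$ are independent of the new definitions.

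**Proposition 4.** *There are definitional extensions $D$ of initial HOL, and extensions $D'$ of $D$ by one definition, that are neither model-theoretically nor proof-theoretically conservative on $F$. This happens even without overloading.*

*Proof.* For a first example, let $D$ declare $c:\mathsf{Bool}$ and specify $d:\mathsf{Bool}$, with witness $\mathsf{False}$, by the axiom

$$d\Longrightarrow c.$$

Let $D'$ add the overloading definition $c=\mathsf{False}$. Then $D'\vdash\neg d$. The witness of $d$ does not mention $c$, so $\operatorname{occ}(\neg d)\subseteq F$. But $D$ has a standard model in which $c$ and $d$ are true. No model of $D'$ agrees with it on $d$, and $D\nvdash\neg d$.

For a second example, let $D$ specify $d:\mathsf{Bool}$, again with witness $\mathsf{False}$, by

$$d\Longrightarrow\exists x\,y:\alpha.\ x\ne y.$$

This is allowed, as only the type variables of witnesses are restricted. In a standard model of initial HOL every ground type has at least two elements. So $D$ has a model in which $d$ is true. Let $D'$ define a one-element type by the predicate $\lambda x:\mathsf{Bool}.\,x$. Instantiating $\alpha$ gives $D'\vdash\neg d$, and we conclude as before. ∎

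The *cross-dependencies* that [4] considers as an alternative to the witness condition relate constants that are specified together. They add nothing in these examples, where each specification has one subject.

### 3.2 Definition and comparison

The examples suggest that a symbol can be kept if everything in the axiom instances that govern it is kept. A constant that equals its witness can also be kept if everything in the witness is kept. We allow either reason, separately for each symbol.

Let $T_{\mathrm{all}}$ be the set of old ground instances of constants specified in $D$, and let $T\subseteq T_{\mathrm{all}}$. A fragment $K$ is *$T$-stable* if $K\cap U=\emptyset$ and every $x\in K$ satisfies at least one of the following:

- **(a)** $\operatorname{occ}(\theta A)\subseteq K$ for every instance $(A,\theta)$ that governs $x$;
- **(b)** $x\in T$ and $\operatorname{occ}(w(x))\subseteq K$.

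A union of $T$-stable fragments is $T$-stable. The largest one is the *stable fragment* $K_T$, and it grows with $T$. For a model $M$ of $D$, let $T(M)$ consist of those $x\in T_{\mathrm{all}}$ for which $x=w(x)$ holds in $M$. The witness condition says that $T(M)=T_{\mathrm{all}}$.

The fragment $K_\emptyset$ does not refer to witnesses. To describe it directly, draw an edge from $x$ to each member of $\operatorname{occ}(x)$, and to each member of $\operatorname{occ}(\theta A)$ whenever $(A,\theta)$ governs $x$. Then $K_\emptyset$ is the set of symbols with no path to $U$.

**Proposition 5.** *We have $F\subseteq K_{T_{\mathrm{all}}}$. If every specification $A$ in $D$ has a single subject $c$, with a witness $t$ such that $\operatorname{occ}(A)\subseteq\operatorname{occ}(c)\cup\operatorname{occ}(t)$, then $F\subseteq K_\emptyset$.*

*Proof.* We show that $F$ is $T_{\mathrm{all}}$-stable. It is disjoint from $U$, and it is a fragment by (D1). Let $x\in F$. If nothing governs $x$, then (a) holds. If $x$ is a specified constant, then (b) holds by (D2).

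Suppose that an instance $(A,\theta)$ of a type definition governs $x$. In the notation of Section 2.2,

$$\operatorname{occ}(\theta A)=\operatorname{occ}(\theta t)\cup\{\theta u,\theta\mathsf{abs},\theta\mathsf{rep}\}.$$

We have $\theta u\in\operatorname{occ}(x)\subseteq F$, and so $\operatorname{occ}(\theta t)\subseteq F$ by (D2). The two constants are old and cannot be overloaded, so they are outside $U$. They depend only on their types, whose symbols lie in $\{\theta u\}\cup\operatorname{occ}(\theta t)$. Hence they are in $F$, and (a) holds.

Suppose that an instance of choice or infinity governs $x$. Its symbols are members of $\operatorname{occ}(x)$ and connectives at types built from these. Such connectives are outside $U$, and they depend only on these types and on further connectives of the same kind. So (a) holds again.

Under the additional hypothesis, (b) implies (a) in any fragment. Hence $K_{T_{\mathrm{all}}}=K_\emptyset$. ∎

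The additional hypothesis covers equational definitions. It also covers specifications of one constant by a property $p$ with the witness $@(\lambda x.\,p)$.

In general $F$ and $K_\emptyset$ are incomparable. In both examples above, $d\in F\setminus K_\emptyset$. Conversely, take the example that motivates the witness condition in [4, Section 4.1]. There $d$ and $e$ are specified by $d\ne e$, with witnesses $\mathsf{False}$ and $c\Longrightarrow\mathsf{True}$, and the update defines $c$. Then $e\notin F$, whereas both $d$ and $e$ lie in $K_\emptyset$. So the inclusion $F\subseteq K_{T_{\mathrm{all}}}$ can be strict.

## 4 Conservativity

### 4.1 Model construction

We build an interpretation in which some instances hold because they are inherited from the old model. The remaining instances are interpreted as their definitions suggest. Precisely, an instance $(A,\theta)$ is *canonical* in an interpretation $N$ in the following cases.

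- $A$ is a specification, and $N(\theta c_i)$ is the value of $t_i$ at $\theta$ for every $i$.
- $A$ is a type definition, and the value of its predicate at $\theta$ is either empty or has the splitting $(N(\theta u),N(\theta\mathsf{abs}),N(\theta\mathsf{rep}))$.
- $A$ is choice, and $N(\theta @)$ is a choice function.
- $A$ is infinity, and $N(\mathsf{ind})$ is infinite.
- $A$ is extensionality or a declaration.

**Lemma 6.** *If every instance of an update of $D'$ holds in $N$ or is canonical in $N$, then $N$ is a model of $D'$.*

*Proof.* We use induction on the position of an update $A$ in $D'$. By the induction hypothesis, $N$ is a model of the context preceding $A$. Let $(A,\theta)$ be canonical.

If $A$ is a specification, Lemma 1 makes the sequent $x_1=t_1,\dots,x_n=t_n\vdash p$ valid at $\theta$. Giving $x_i$ the value $N(\theta c_i)$ satisfies its hypotheses. So the axiom holds at $\theta$.

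If $A$ is a type definition, its predicate is non-empty at $\theta$ by Lemma 1. The splitting then satisfies both axioms.

If $A$ is choice or infinity, the connectives in the axiom have their usual meaning, because their definitions precede $A$. So the axiom holds. Extensionality holds by (U1). ∎

This induction uses only the axioms of earlier updates. It does not matter whether the earlier constants equal their witnesses.

### 4.2 Model-theoretic conservativity

**Theorem 7.** *Let $D'$ extend $D$, and let $M$ be any model of $D$ in any universe. If the axiom of infinity is among the new updates, assume that the universe has an infinite sort. Then $D'$ has a model $N$ in the same universe that agrees with $M$ on all old symbols of $K_{T(M)}$, and in particular on all old symbols of $K_\emptyset$.*

*Proof.* Put $K=K_{T(M)}$, and expand $M$ to $M^+$ over $\Sigma'$ by Lemma 3. If the axiom of infinity is old, then $M(\mathsf{ind})$ is infinite. So an infinite sort exists whenever $D'$ contains that axiom.

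The three symbols governed by an instance of a type definition lie all inside $K$ or all outside $K$, since only (a) can apply to them.

We define $N(x)$ by recursion along $>$. For $x\in K$, put $N(x)=M^+(x)$. This is well typed because $K$ is a fragment. For $x\notin K$, proceed as follows.

1. If $x$ is a specified constant, let $N(x)$ be the value of $w(x)$. The symbols of $w(x)$ are already interpreted, by (D2).
2. If $x=\theta u$ is a defined type, the value $P\in|X\Rightarrow\mathbf 2|$ of its predicate is already determined, by (D2). Choose a splitting $(Y,a,r)$ of $P$, or take $(X,\mathrm{id},\mathrm{id})$ if $P$ is empty. Put $N(x)=Y$.
3. If $x$ is $\theta\mathsf{abs}$ or $\theta\mathsf{rep}$, use the element $a$ or $r$ chosen at $\theta u$. This is possible because $x>\theta u$ and $\theta u\notin K$.
4. If $x$ is governed by choice, take a choice function. If it is governed by infinity, take an infinite sort.
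5. Otherwise take $\mathbf 2$ for a type, and any element of the appropriate carrier for a constant.

Consider an instance $(A,\theta)$ of an update of $D'$.

Suppose first that it governs some $x\in K$ that satisfies (a). Then $A$ is old, since $x\notin U$. The interpretations $N$ and $M^+$ agree on $\operatorname{occ}(\theta A)\subseteq K$. The instance holds in $M^+$, so it holds in $N$ by Lemma 2.

Otherwise, each symbol $x$ that it governs is outside $K$ or satisfies (b). In the second case, $N$ and $M$ agree on $x$ and on $\operatorname{occ}(w(x))$. As $x=w(x)$ holds in $M$, it holds in $N$ by Lemma 2. Together with steps 1–4, this shows that $(A,\theta)$ is canonical.

By Lemma 6, $N$ is a model of $D'$. ∎

The main theorem of [4] is the case of a standard universe, one update and $T(M)=T_{\mathrm{all}}$, by Proposition 5.

Theorem 7 also gives conservativity for axiom updates, which [4, Section 4.2] leaves to future work. For extensionality, choice and infinity, $U$ is respectively empty, the set of ground instances of $@$, and $\{\mathsf{ind}\}$.

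### 4.3 Proof-theoretic conservativity

As in [6], we pass from models to proofs through completeness. A set of closed ground formulas is *consistent* in $D$ if $\mathsf{False}$ is not derivable in $D$ from finitely many of them.

**Lemma 8.** *If $D$ is classical, every consistent set of closed ground formulas holds in some model of $D$.*

*Proof.* We first form the usual term model. Extend the set to a maximal consistent set $S$. For ground $\sigma$, let $H_\sigma$ be the set of closed ground terms of type $\sigma$, with $s$ and $t$ identified when $(s=t)\in S$. It is non-empty because of $@$, and $H_{\mathsf{Bool}}$ has two elements. Distinct elements $f,g$ of $H_{\sigma\to\tau}$ differ at $@(\lambda x.\,f\,x\ne g\,x)$. So, with the ground types as sorts, $H$ satisfies (U1) and (U2).

Interpret each symbol by itself. By induction on terms, the value of a term at $\theta$ is the class of the closed term obtained by instantiating its types and replacing its free variables by representatives of their values. Variables are renamed apart beforehand. Such instances of axioms are derivable. Hence the axioms of $D$ and the members of $S$ hold.

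To obtain (U3), we split idempotents. The new sorts are the pairs $X=(\sigma,e)$ with $e\in H_{\sigma\to\sigma}$ and $e\circ e=e$. The carrier $|X|$ is the set of fixed points of $e$. Put

$$\mathbf 2=(\mathsf{Bool},\mathrm{id}),\qquad(\sigma,e)\Rightarrow(\tau,f)=(\sigma\to\tau,\ \lambda g.\,f\circ g\circ e),$$

with application as in $H$. An element $g$ of this function sort satisfies $g=g\circ e$, so it is determined by its values on $|X|$.

Let $X_i=(\sigma_i,e_i)$ and $Y=(\tau,f)$. If an element $g$ of $H$ maps $|X_1|\times\dots\times|X_n|$ into $|Y|$, then

$$\lambda x_1\dots x_n.\ f\bigl(g\,(e_1x_1)\cdots(e_nx_n)\bigr)$$

represents this map in $|X_1\Rightarrow\dots\Rightarrow X_n\Rightarrow Y|$. Applying this to $\mathbf K$, $\mathbf S$ and equality gives (U1). Applying it to $\lambda P.\,e(@P)$ gives (U2), because $P=P\circ e$ for $P\in|X\Rightarrow\mathbf 2|$.

For (U3), let $P\in|X\Rightarrow\mathbf 2|$ hold of $b\in|X|$. The element

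$$e'=\lambda x.\ \text{if }P\,x\text{ then }e\,x\text{ else }b$$

is definable with $@$. It satisfies $e'\circ e'=e'\circ e=e\circ e'=e'$, and its fixed points are the members of $|X|$ that satisfy $P$. So $((\sigma,e'),e',e')$ is a splitting of $P$.

The sorts $(\sigma,\mathrm{id})$ form a copy of $H$ that is closed under $\Rightarrow$. The term model is therefore a model in this universe. ∎

**Theorem 9.** *Let $D$ be classical, let $D'$ extend it by definitions and declarations, and let $\varphi$ be a formula over $\Sigma$ with $D'\vdash\varphi$.*

1. *If $\operatorname{occ}(\theta\varphi)\subseteq K_\emptyset$ for at least one $\theta$, then $D\vdash\varphi$.*
2. *If $\varphi$ is ground and $\operatorname{occ}(\varphi)\subseteq K_T$, then $\varphi$ is derivable in $D$ from finitely many equations $x=w(x)$ with $x\in T$.*

*Proof.* We begin with (2). If it fails, these equations are consistent with the negation of the universal closure of $\varphi$. Lemma 8 gives a model $M$ of $D$ in which $\varphi$ does not hold and $T\subseteq T(M)$. Theorem 7 gives a model $N$ of $D'$ that agrees with $M$ on $\operatorname{occ}(\varphi)$. Now $\varphi$ holds in $N$ by Lemma 1, and hence in $M$ by Lemma 2. This is a contradiction.

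For (1), declare a fresh nullary type $\iota_\alpha$ for each type variable $\alpha$ of $\varphi$. Insert these declarations in both contexts directly after the updates of $D$. Let $\varphi^*$ be $\varphi$ with $\iota_\alpha$ in place of $\alpha$. It is derivable in the enlarged $D'$. Let $\pi$ replace each $\iota_\alpha$ by $\theta\alpha$, and put

$$K^*=\{x\mid\operatorname{occ}(\pi x)\subseteq K_\emptyset\}.$$

This is a fragment of the enlarged signature, and it contains $\operatorname{occ}(\varphi^*)$. If $(A,\eta)$ governs $x\in K^*$, then $(A,\pi\circ\eta)$ governs $\pi x\in K_\emptyset$. So $A$ is old and $\operatorname{occ}((\pi\circ\eta)A)\subseteq K_\emptyset$, which gives $\operatorname{occ}(\eta A)\subseteq K^*$. Hence $K^*$ is $\emptyset$-stable for the enlarged contexts.

By (2) with $T=\emptyset$, the enlarged $D$ derives $\varphi^*$. The $\iota_\alpha$ occur in no axiom. Replacing them by distinct type variables that are fresh for the derivation therefore gives a derivation in $D$. A final type instantiation yields $\varphi$. ∎

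Part (1) is the corrected conjecture. By Proposition 5, it proves the original conjecture for the restricted specifications described there. Part (2) bounds the failure in general: a new ground theorem over $F$ always follows in $D$ from equations between old constants and their witnesses.

## 5 Optimality

In this section $D$ extends initial HOL, and $D'$ extends $D$, by definitions and declarations only.

Two such pairs $(D,D')$ and $(E,E')$ have the same *shape* if their updates correspond one to one, old to old, in the following way. Corresponding declarations are identical. Corresponding definitions are of the same kind, have the same subjects, and have the same set $\operatorname{occ}$ apart from logical constants. The two pairs then have the same signatures and the same set $U$.

A fragment is *logically closed* if it contains each ground instance $c_\sigma$ of a logical constant whenever it contains $\operatorname{occ}(\sigma)$.

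**Theorem 10.** *The fragment $K_\emptyset$ is logically closed and depends only on the shape of $(D,D')$. There are a pair $(E,E')$ of this shape and a standard model $M$ of $E$ with the following property. For every logically closed fragment $L\not\subseteq K_\emptyset$ of old symbols, some closed ground formula $\varphi$ with $\operatorname{occ}(\varphi)\subseteq L$ is derivable in $E'$ and false in $M$.*

Together with Theorems 7 and 9, this makes three conditions equivalent for a logically closed fragment $L$ of old symbols:

- $L\subseteq K_\emptyset$;
- every pair of the given shape is model-theoretically conservative on $L$;
- every pair of the given shape is proof-theoretically conservative on $L$.

*Proof.* Logical constants are not in $U$. The axiom that governs one of them mentions only logical constants, at types built from subexpressions of its type and $\mathsf{Bool}$. So the logical closure of a $\emptyset$-stable fragment is $\emptyset$-stable, and $K_\emptyset$ is logically closed. For a logically closed fragment, condition (a) is unaffected by which logical constants occur in $A$. Hence $K_\emptyset$ depends only on the shape.

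*The pair $(E,E')$.* The idea is to give each symbol a flag, and to let each definition raise the flags of its subjects whenever it mentions a raised flag.

Write $\varepsilon_\sigma$ for $@(\lambda x:\sigma.\,\mathsf{True})$. Call a constant *ordinary* if it is not logical and is not an $\mathsf{abs}$ or $\mathsf{rep}$. For a type $\sigma$ and an ordinary constant $c_\sigma$, put

$$\mathsf{flag}(\sigma)=(\forall x\,y:\sigma.\ x=y),\qquad\mathsf{flag}(c_\sigma)=(c_\sigma=\varepsilon_\sigma).$$

Let $A$ be a definition of $D'$ after initial HOL. Let $R_A$ be $\operatorname{occ}(A)$ for a specification, and $\operatorname{occ}(t)$ for a type definition with predicate $t$. Let $\psi_A$ be the disjunction of

- $\mathsf{flag}(y)$ for each type and each ordinary constant $y\in R_A$, including type variables;
- $y\ne y$ for each instance $y\in R_A$ of an $\mathsf{abs}$ or $\mathsf{rep}$;
- $\mathsf{True}$, if $A$ is new.

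If $A$ specifies $c_1,\dots,c_n$, of types $\sigma_1,\dots,\sigma_n$, replace it by the specification with witnesses $\varepsilon_{\sigma_i}$ and axiom

$$\psi_A\Longrightarrow\mathsf{flag}(c_1)\wedge\dots\wedge\mathsf{flag}(c_n).$$

If $A$ defines a subtype of $\sigma$, replace its predicate by

$$\lambda x:\sigma.\ \psi_A\Longrightarrow x=\varepsilon_\sigma.$$

Call the resulting pair $(E,E')$. It has the same shape as $(D,D')$.

*Validity.* Each new axiom follows from the witness equations, and each new predicate holds of $\varepsilon_\sigma$. Orthogonality and the conditions on type variables are preserved.

For termination it suffices to consider ground chains, since any chain can be instantiated. Fix a symbol $x$ that is not a logical constant. Call a ground type or constant $z$ *low* if $x>y$ in $D'$ for every $y\in\operatorname{occ}(z)$ that is not a logical constant. By (D1) and (D2), the direct dependencies of $x$ in $E'$ are low. The direct dependencies of a low logical constant or a low built-in type are again low.

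So along a chain of $E'$, the symbols other than logical constants strictly descend in the order $>$ of $D'$. An infinite chain would thus have a tail consisting of logical constants and built-in types. This tail would be an infinite chain of $D'$, which is impossible.

*The model $M$.* Interpret $\mathsf{ind}$ by an infinite set and every other declared type by $\mathbf 2$. By recursion along $>$, interpret each defined type by the whole of its host type. Every ground type then has at least two elements.

Interpret $\mathsf{abs}$ and $\mathsf{rep}$ by identities, and the logical constants as usual. Give each ordinary constant $c_\sigma$ a value different from that of $\varepsilon_\sigma$. Then all flags are false at every substitution, and so is $\psi_A$ for each old $A$. Hence $M$ is a model of $E$.

*Propagation of flags.* Call a symbol $x$ *marked* if $E'\vdash\mathsf{flag}(y)$ for some type or ordinary constant $y\in\operatorname{occ}(x)$. If $E'\vdash\theta\psi_A$, then every symbol governed by $(A,\theta)$ is marked. For a specification this is the axiom. For a type definition, the predicate then provably has just one element, which gives $\mathsf{flag}(\theta u)$. Moreover, $\theta u$ occurs in each of the three governed symbols.

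We claim that the unmarked symbols form a $\emptyset$-stable fragment for $(D,D')$. They form a fragment by definition. None of them is in $U$, since $\psi_A$ is derivable for new $A$.

To check (a), let $(A,\theta)$ govern $x=\theta s$, and suppose that $\operatorname{occ}(\theta A)$ contains a marked symbol. It then contains a type or ordinary constant $y$ with $E'\vdash\mathsf{flag}(y)$. We show that $x$ is marked.

This is immediate if $y\in\operatorname{occ}(x)$, which is always the case when $A$ belongs to initial HOL. So suppose that $y\notin\operatorname{occ}(x)$. Either $y=\theta z$ for some $z\in\operatorname{occ}(A)$, or $y\in\operatorname{occ}(\theta\beta)$ for a type variable $\beta\in\operatorname{occ}(A)$. In the second case $\beta$ does not occur in $s$. We may then redefine $\theta\beta$ to be $y$ without changing $x$, which reduces this case to the first.

Now $z\in R_A$. For a type definition, the only other possibility is $z=u$, and that would give $y\in\operatorname{occ}(x)$. So $\mathsf{flag}(y)$ is a disjunct of $\theta\psi_A$, and $x$ is marked. This proves the claim.

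Consequently every symbol outside $K_\emptyset$ is marked. Choose $x\in L\setminus K_\emptyset$ and $y\in\operatorname{occ}(x)$ with $E'\vdash\mathsf{flag}(y)$. The formula $\mathsf{flag}(y)$ has its symbols in $L$ and is false in $M$. ∎

Optimality here is relative to the shape. A particular pair may be conservative on more symbols, for instance because one of its axioms is a tautology.

## 6 Local type definitions

The second example in Proposition 4 works because type variables range only over the ground types of the old signature. In the semantics of Pitts [13] they range over a universe closed under non-empty subsets. We show that for models of this kind, the edges that arise only from instantiating a type variable can be ignored.

Given a universe, add to the signatures a nullary type $\ulcorner X\urcorner$, called a *name*, for each sort $X$. A model over such a signature is *exhaustive* if it interprets each $\ulcorner X\urcorner$ by $X$. The order $>$ remains well-founded, since replacing names by $\mathsf{Bool}$ maps dependency chains to dependency chains.

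The syntactic counterpart is the local type definition rule of Kunčar and Popescu [11]:

$$\frac{\Gamma\vdash(\beta\approx P)\Longrightarrow\varphi}{\Gamma\vdash(\exists x.\,P\,x)\Longrightarrow\varphi}$$

Here the type variable $\beta$ does not occur in $\Gamma$, $P$ or $\varphi$. The formula $\beta\approx P$ says that there are $a$ and $r$ for which $(\beta,a,r)$ is a splitting of $P$. We write $\vdash_{\mathrm{LT}}$ for derivability with this rule. It is sound for exhaustive models of classical contexts: take a splitting $(Y,a,r)$ by (U3), send $\beta$ to $\ulcorner Y\urcorner$, and apply Lemma 2.

Draw a *literal edge* from $x$ to $\theta z$ if $z$ is not a type variable and one of the following holds:

- $A$ is old, $(A,\theta)$ governs $x$, and $z\in\operatorname{occ}(A)$;
- $x=\theta c$ for a constant $c$ at its most general type, and $z\in\operatorname{occ}(c)$.

Let $C$ be the set of symbols outside $U$ with no path of literal edges to $U$, and put

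$$K^{\mathrm{lit}}=\{x\mid\operatorname{occ}(x)\subseteq C\}.$$

Literal edges are among the edges of Section 3.2, so $K_\emptyset\subseteq K^{\mathrm{lit}}$. In the second example of Proposition 4, $d\in K^{\mathrm{lit}}\setminus K_\emptyset$. Names belong to $C$. They do not affect which other symbols of $\Sigma'$ belong to $C$, because replacing fresh nullary types by ground types preserves literal edges and membership in $U$.

**Theorem 11.** *Let $D$ be classical, and let $D'$ extend it by definitions and declarations.*

1. *Every exhaustive model of $D$ agrees on the old symbols of $K^{\mathrm{lit}}$ with an exhaustive model of $D'$ in the same universe.*
2. *Let $\varphi$ be a formula over $\Sigma$ with $\operatorname{occ}(\theta\varphi)\subseteq K^{\mathrm{lit}}$ for some $\theta$. If $D'\vdash_{\mathrm{LT}}\varphi$, then $D\vdash_{\mathrm{LT}}\varphi$.*
3. *If no new update is overloading, then $K^{\mathrm{lit}}$ contains every old symbol.*

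*Proof.* (1) Expand the given model $M$ to $M^+$ by Lemma 3, keeping the names. By recursion along $>$, we define $N$ together with a map $h$ on ground types. The map commutes with the built-in constructors and satisfies $N(\sigma)=M^+(h\sigma)$.

For a type $\tau=k(\sigma_1,\dots,\sigma_n)\in C$, put

$$h\tau=k(h\sigma_1,\dots,h\sigma_n),\qquad N(\tau)=M^+(h\tau).$$

Interpret symbols outside $C$ by steps 1–5 in the proof of Theorem 7, and put $h\tau=\ulcorner N(\tau)\urcorner$ for each type symbol $\tau\notin C$. Step 3 applies because the symbols governed by one instance lie all inside $C$ or all outside $C$. Indeed, they lie in $U$ if the update is new, and they are joined by literal edges if it is old.

By induction on a type $\sigma$,

$$h(\theta\sigma)=(h\circ\theta)\sigma\quad\text{if }\theta z\in C\text{ for every non-variable }z\in\operatorname{occ}(\sigma).\tag{$*$}$$

For a constant $c_\rho\in C$, apply $(*)$ to the most general type of $c$. It shows that $c_{h\rho}$ is an instance of $c$, so we may put $N(c_\rho)=M^+(c_{h\rho})$. This completes the recursion.

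Suppose that $(A,\theta)$ governs a symbol in $C$. Then $A$ is old, and $\theta z\in C$ for every non-variable $z\in\operatorname{occ}(A)$. By $(*)$, we have $N(\theta z)=M^+((h\circ\theta)z)$ for all $z\in\operatorname{occ}(A)$. Since $(A,h\circ\theta)$ holds in $M^+$, Lemma 2 shows that $(A,\theta)$ holds in $N$. Every other instance is canonical. So $N$ is a model of $D'$ by Lemma 6.

Finally, $h$ fixes each type whose symbols all lie in $C$. Hence $N$ agrees with $M^+$ on $K^{\mathrm{lit}}$, which includes the names.

(2) First let $\varphi$ be ground, and suppose that $D\nvdash_{\mathrm{LT}}\varphi$. Add countably many fresh nullary types, and enumerate the closed ground predicates $P_0,P_1,\dots$ of the enlarged signature. Starting from the negation of the universal closure of $\varphi$, successively add the formulas

$$(\exists x.\,P_n\,x)\Longrightarrow(\iota_n\approx P_n).$$

Here $\iota_n$ is one of the added types that occurs neither in $P_n$ nor in the finite set $\Gamma$ collected so far.

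Each step preserves consistency for $\vdash_{\mathrm{LT}}$. Otherwise $\Gamma$ would derive both $\exists x.\,P_n\,x$ and $(\iota_n\approx P_n)\Longrightarrow\mathsf{False}$. After replacing $\iota_n$ by a fresh type variable, the rule would make $\Gamma$ inconsistent.

Extend the resulting set to a maximal consistent one, and form the term model as in Lemma 8. The added formulas give (U3), so its ground types already form a universe. Pulling back along $\ulcorner\sigma\urcorner\mapsto\sigma$ gives an exhaustive model of $D$ in which $\varphi$ does not hold. By (1), Lemma 2 and soundness, $D'\nvdash_{\mathrm{LT}}\varphi$.

For polymorphic $\varphi$, pass to $\varphi^*$ as in Theorem 9. The types $\iota_\alpha$ belong to $C$. A literal path to $U$ from any other symbol of $\varphi^*$ would become one from a symbol of $\theta\varphi$ under $\iota_\alpha\mapsto\theta\alpha$. So the ground case applies to $\varphi^*$, and we conclude as before.

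(3) The head of each member of $U$ is a constant or type constructor outside $\Sigma$. Literal edges from a symbol with head in $\Sigma$ lead only to symbols with head in $\Sigma$. ∎

## 7 Related Work

Without overloading, the models of Pitts [13] extend along definitions. Kumar et al. [8] mechanise this for a logic with Arthan's constant specification [2]. Our second counterexample does not conflict with these results, since their type variables range over all non-empty sets of the universe. Theorem 11(1) and (3) give the analogous statement when the old theory may contain overloading.

Wenzel [15] begins the study of overloaded definitions in HOL, and Obua [12] examines their termination. Wenzel also observes that a type definition can contradict a polymorphic axiom about the sizes of types. Our second counterexample uses this idea. What it adds is that constant specification can place a guarded form of such an axiom inside a purely definitional theory.

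Kunčar and Popescu construct models by recursion on dependencies [10], and prove conservativity over initial HOL by a syntactic translation [9]. Åman Pohjola and Gengelbach [1] correct and mechanise the model construction. They introduce the lazy semantics and use soundness to validate constant specifications. Steps 1–5 of our construction, and the use of soundness in Lemma 6, come from these works. Later work verifies a checker for the termination condition [3].

The independent fragment is due to Gengelbach and Weber [5]. They later obtain proof-theoretic conservativity for equational definitions from a Henkin-style semantics [6], and Theorem 9 follows that route. The ingredients of Lemma 8 are classical: Henkin's term model [7] and the splitting of idempotents, as used for the $\lambda$-calculus by Scott [14].

The closest work is [4]. Keeping one part of a model and rebuilding the rest is the method of [4, 5]. Our contribution is the choice of the part to keep, which removes the witness condition, together with the matching bound in Theorem 10.

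## 8 Conclusion

With constant specification, independence from a new definition cannot be read off the witnesses alone. Reading it off the instances of the axioms gives a fragment that every model can keep. For classical contexts, definitions prove no new theorems over this fragment. Above initial HOL, no larger logically closed fragment has either property for all theories of a given shape. Constants that do equal their witnesses allow more to be kept, and the theorem of [4] is recovered when all of them do.

We have not shown that $K_T$ for non-empty $T$, or $K^{\mathrm{lit}}$, is optimal. These questions remain open, as does a mechanisation of the results.
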